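\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\run}{run}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Climbing the staircase end to end:\\
Plain SGD learns deep hierarchies on regular networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

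\begin{document}
\maketitle

\begin{abstract}
Abbe, Boix-Adser\`a, Brennan, Bresler and Nagaraj proved that regular deep networks learn staircase functions in polynomial time when the neurons are trained one at a time, with regularization, injected noise and pruning. We prove that ordinary stochastic gradient descent suffices. The network is sparse and random, and its neurons are quadratic units followed by $\tanh$. All weights start i.i.d.\ Gaussian and are updated together, on one sample per step, with one constant step size and no regularization. The degree of the target and the depth of its hierarchy are unrestricted. The theorem applies to arbitrary bounded noisy labels: SGD recovers, uniformly over the hypercube, every monomial that can be reached by repeatedly multiplying monomials with non-negligible coefficients. With $k$-fold product units the same holds for products of $k$ monomials, which covers composable chains. The proof shows that training follows a random race in which exactly one neuron wins each monomial.
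\end{abstract}

\section{Introduction}

A deep network is trained by moving all of its layers at once, and yet it appears to acquire simple features first and to build harder ones from them. Proofs that very deep hierarchies can be learned usually impose this order by hand, training one layer and freezing it before starting the next. This paper is about whether that intervention is needed.

\begin{center}
\parbox{5in}{\emph{Does plain SGD, run on all the weights of a randomly initialized regular network, learn hierarchies of unbounded depth in polynomial time?}}
\end{center}

We study the question on the Boolean hypercube. Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\ip{f}{g}=\EE f(x)g(x)$ for $x$ uniform on $\{-1,1\}^n$, so that
\[
g=\sum_{S\subseteq[n]}\hat g(S)\chi_S,\qquad \hat g(S)=\ip{g}{\chi_S},\qquad \chi_S\chi_{S'}=\chi_{S\triangle S'} .
\]

\textbf{Staircases with layerwise training}\quad
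A function $g$ has the \emph{$[1/M,M]$-staircase property} \cite{ABBBN} if its nonzero coefficients have magnitude in $[1/M,M]$, and every set of size at least two in its Fourier support is obtained from another set in the support by adding one element. The standard example is $x_1+x_1x_2+\dots+x_1\cdots x_n$. Theorem~2.2 of \cite{ABBBN} states that a regular network learns every such function with $s$ nonzero coefficients in time $\poly(n,s,M,1/\eps,1/\delta)$. Its algorithm visits the neurons in turn. It perturbs one neuron, trains it to stationarity on a regularized loss, prunes its small weights, and freezes it.

\textbf{Obstacles to end-to-end training}\quad
This schedule does real work in the proof. If neurons move simultaneously, then many of them compete for the same monomial. They may share it, and the number of copies may then multiply from one level of the hierarchy to the next. In addition, backpropagation keeps changing features on which later features depend. There are polynomially many levels, so an analysis that loses a constant factor per level gives nothing.

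\textbf{Main results}\quad
We overcome these obstacles for the following part of the spectrum of an arbitrary function. The definition is a thresholded form of the composable chains of \cite[Section~3.3]{ABBBN} and the hierarchical staircases of \cite{RWL}.

\begin{definition}[Reachable sets]\label{def:reach}
Let $g:\{-1,1\}^n\to\RR$, $k\ge2$ and $M\ge1$. The family $\cR_{k,M}(g)$ is the smallest family of subsets of $[n]$ such that:
\begin{itemize}
\item it contains $\emptyset$ and all singletons;
\item if it contains $S_1,\dots,S_k$, and $S=S_1\triangle\cdots\triangle S_k$ has $|\hat g(S)|\ge1/M$, then it contains $S$.
\end{itemize}
\end{definition}

The Fourier support of a $[1/M,M]$-staircase function lies in $\cR_{2,M}(g)$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Fix $k\ge2$. Let $x$ be uniform, let $|y|\le B$, and let $g(x)=\EE[y\mid x]$. On a regular network with i.i.d.\ Gaussian initialization, $\poly(n,B,M,1/\eps,1/\delta)$ steps of plain online SGD on the square loss give, with probability at least $1-\delta$, a function $f$ with
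\[
\|f-g\|_2\le\Big(\sum_{S\notin\cR_{k,M}(g)}\hat g(S)^2\Big)^{1/2}+\eps .
\]
Each learned monomial of degree at least two is computed by exactly one neuron.
\end{theorem}

To our knowledge, this is the first polynomial-time guarantee for end-to-end training of a regular network on staircase functions of unbounded degree. It needs no sparsity of $g$, no lower bound on the nonzero coefficients, and no noiseless labels. It does not cover dense ReLU networks (see Section~\ref{sec:limits}).

\subsection{Related Work}

\textbf{Layerwise learning of deep hierarchies}\quad
The closest results are \cite{ABBBN} and the recent theorem of Ren, Wang and Lee \cite{RWL}. The latter learns, in polynomial time, the functions whose whole Fourier support lies in $\cR_{k,M}(g)$. Its network forms all products of at most $k$ features and then applies a selection operator that keeps the coordinates with nonzero weight. It is trained layer by layer and coordinate by coordinate, with thresholding, and the sequential updates are what removes duplicate features. We learn the same class with simultaneous updates and without selection or thresholding. Daniely \cite{Dan} learns hierarchies of polynomial depth by layerwise training when the intermediate concepts are given as labels; see also \cite{RDKL} for random hierarchy models. From \cite{ABBBN} we take the idea of a random graph so sparse that no neuron has too many useful parents, but so wide that useful neurons always have common children.

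\textbf{Shallow networks}\quad
The merged-staircase property \cite{ABM22} and the leap complexity \cite{ABM23} describe how two-layer networks learn functions of $O(1)$ coordinates. Their dependence on $n$ is much sharper than ours, but they do not give polynomial bounds for degree growing like $n$.

\textbf{Training all layers together}\quad
SGD can emulate general learning algorithms on networks whose wiring and initial weights encode the algorithm \cite{AS,AKMSS}. Regularity was introduced to exclude such networks. Allen-Zhu and Li \cite{AL} train quadratic networks jointly for teachers of depth at most $\log\log n$. Bruna \cite{Bru} and Dai and Bruna \cite{DB} analyze joint online SGD for a multiscale single-index model of fixed depth. Chen, Liang and Wang \cite{CLW} analyze all-layer SGD on dense ReLU networks of depth $O(\log n)$, with a quasipolynomial budget, for a class constructed to separate SGD from fixed features.

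\textbf{Small initialization}\quad
From small weights, gradient descent tends to learn one feature at a time \cite{Saxe,Jacot}. This has been proved for diagonal linear networks \cite{PF} and for two-layer networks with orthogonal inputs \cite{BPF}. Our picture of dormant neurons that compete to become active is that of Kunin et al.\ \cite{Kunin} for two-layer networks. Kumar and Haupt \cite{KH} list a proof along the whole trajectory of a deep network as an open problem. We give one for our architecture, with polynomial bounds. We also use the conservation of differences of squared weights \cite{Saxe} and \L ojasiewicz's bound on the length of a gradient trajectory. The race that describes the limit is a random instance of Knuth's generalization of Dijkstra's algorithm \cite{Knuth}.

\subsection{Organization}
Section~\ref{sec:main} describes the network and the algorithm, states the theorem, and explains the proof on an example. Section~\ref{sec:general} treats composable chains and the original graph of \cite{ABBBN}. Section~\ref{sec:limits} lists what remains open. The appendices contain the full proofs.

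\section{Regular networks provably learn hierarchies end to end}\label{sec:main}

\subsection{Architecture}

The input layer is $V_0=\{0,1,\dots,n\}$, with $f_0=1$ and $f_i=x_i$. There are $L$ hidden layers $V_1,\dots,V_L$ of $W$ neurons each. A hidden neuron receives its edges at one or more \emph{ports}. For $u\in V_i$, $v\in V_j$ with $i<j$, and each port $\pi$ of $v$, the edge $(u,v,\pi)$ is present independently, with probability $p$ if $j=i+1$ and with probability $pq$ otherwise. Edges of the second kind are \emph{skip edges}. A hidden neuron computes
\[
z_{v,\pi}=\sum_{e=(u,v,\pi)}a_ef_u,\qquad f_v=\tanh P_v ,
\]
where $P_v$ has one of two forms.
\begin{itemize}
\item In the \emph{quadratic network}, $k=2$, there is one port, and $P_v=\frac12z_{v}^2+b_v$.
\item In the \emph{product network}, $k\ge2$, there are $k$ ports and no biases, and $P_v=z_{v,1}\cdots z_{v,k}$.
\end{itemize}
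The first is the neuron of \cite{ABBBN} followed by $\tanh$, and it is all that is needed for staircases. The output is
\[
f(x;w)=\sum_{i\in V_0}c_if_i+\gamma\sum_{v\notin V_0}c_vf_v ,
\]
where $\gamma>0$ is a fixed scale and $w=(a,b,c)$ is the vector of trainable weights. All entries of $w^0$ are i.i.d.\ $N(0,\alpha^2)$.

A network is \emph{regular} \cite[Definition~2.1]{ABBBN} if the potential edges between any two given layers, or from a given layer to the output, are present in an i.i.d.\ manner, and the initial weights are i.i.d.\ and symmetric. The quadratic network is regular in exactly this sense. So is the product network, with edges to different ports counted separately.

\subsection{Loss function}
A sample is a pair $(x,y)$, with $x$ uniform on $\{-1,1\}^n$ and $|y|\le B$. The target is $g(x)=\EE[y\mid x]$. We use the unregularized square loss
\[
\ell(x,y;w)=\tfrac12(f(x;w)-y)^2,\qquad \ell(w)=\EE\,\ell(x,y;w).
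\]

\subsection{Training}
At step $i$ we draw a fresh sample $(x^i,y^i)$ and set
\begin{equation}\label{eq:sgd}
w^{i+1}=w^i-\eta\nabla_w\ell(x^i,y^i;w^i).
\end{equation}
We stop after $T/\eta$ steps and return the last iterate.

\subsection{Theoretical result}

\begin{theorem}\label{thm:main}
Consider the quadratic network, or the product network with any fixed $k\ge2$. Let $B,M\ge1$ and $\eps,\delta\in(0,1/2)$. There are hyperparameters $W,L,p,q,\alpha,\gamma,\eta,T$ and a number $M'$, independent of the label distribution, which together with their reciprocals are at most $\poly(n,B,M,1/\eps,1/\delta)$, such that the following holds. With probability at least $1-\delta$ there is a family $\cA$ with
\[
\cR_{k,M}(g)\subseteq\cA\subseteq\cR_{k,M'}(g)
\]
for which the weights $w$ returned by \eqref{eq:sgd} satisfy:
\begin{enumerate}
\item $\big|f(x;w)-\sum_{S\in\cA}\hat g(S)\chi_S(x)\big|\le\eps$ for every $x\in\{-1,1\}^n$.
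\item For each $S\in\cA$ with $|S|\ge2$, exactly one hidden neuron is uniformly within $\eps$ of $\chi_S$ or $-\chi_S$. All other hidden neurons are uniformly within $\eps$ of $0$.
\end{enumerate}
\end{theorem}

The two inclusions determine what SGD learns, up to a polynomial change of the threshold. Taking $y=g(x)$ and $B=Ms$ gives the end-to-end version of the theorem of \cite{ABBBN}.

\begin{corollary}
Plain SGD on the quadratic network learns every $s$-sparse $[1/M,M]$-staircase function to uniform error $\eps$, with probability at least $1-\delta$, in $\poly(n,s,M,1/\eps,1/\delta)$ time and samples.
\end{corollary}

\subsection{Proof overview}
Take the quadratic network and $g=x_1+x_1x_2+x_1x_2x_3$. With a small step size, SGD is a slightly perturbed gradient flow. We set $\gamma=\nu^2$ and $\alpha=\nu^3$ for an inverse polynomial $\nu$. The input readouts fit $x_1$ almost immediately.

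\textbf{Step 1: a race.}\quad
Many neurons have $x_1$ and $x_2$ as parents. While such a neuron is small, its readout and its two relevant weights approximately satisfy
\[
\dot c=\gamma a_1a_2,\qquad \dot a_1=\gamma ca_2,\qquad \dot a_2=\gamma ca_1 .
\]
This system blows up at a random time of order $1/(\gamma\alpha)=\nu^{-5}$. Different neurons have well-separated blow-up times. So when the first one becomes large, all its competitors are still close to the scale of the initialization.

\textbf{Step 2: the winner takes the monomial.}\quad
To fit the coefficient of $x_1x_2$, the winner's readout has to grow to order $1/\gamma$. This takes a further time of about $\gamma^{-2}=\nu^{-4}$, which is negligible on the scale of the race. On the way, the $\tanh$ saturates and the neuron becomes $\pm x_1x_2+O(\gamma^2)$. The residual no longer contains $x_1x_2$, so the competitors stop growing. A new race then starts among the common children of the winner and $x_3$. Skip edges are rare enough that these children all lie in the next layer, so the network does not run out of depth.

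\textbf{Error propagation:}\quad
A saturated neuron has slope $O(\gamma^2)$. It therefore contracts errors in both the forward and the backward pass, and they do not grow with depth. Its own incoming weights are still trained. However, their gradient has a factor $\gamma^2$ from the slope and a factor $\gamma$ from the fitted residual, so in time $\nu^{-5}$ they move by only $O(\nu)$. The one error that accumulates over the levels is the error in the finishing times, and it accumulates additively.

\section{General Hierarchical Structure}\label{sec:general}

\subsection{Composable chains}
Suppose that $g$ has $s$ nonzero coefficients, with magnitudes in $[1/M,M]$. Suppose also that its monomials can be ordered so that each is a product of at most $k$ factors, every factor being an earlier monomial or an input. Then the support of $g$ lies in $\cR_{k,M}(g)$, and SGD on the product network learns $g$ to uniform error $\eps$ in polynomial time. Factors may overlap, and degrees need not increase along the order. This includes the chains with $|S\triangle S'|=O(1)$ whose learnability by regular networks was conjectured in \cite[Section~3.3]{ABBBN}, and the hierarchical staircases of constant local degree in \cite{RWL}. For $k=2$ the quadratic network suffices.

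\subsection{A single connection probability}
The graph of \cite{ABBBN} has edges from the inputs to every layer, with probability $p_1$, and between consecutive hidden layers, with probability $p_2$. The proof there needs $p_1\gg p_2$ and two unequal regularization parameters. Its Section~2.5 conjectures that end-to-end training makes both distinctions unnecessary. With our neurons and output layer this is true.

\begin{theorem}\label{thm:equal}
Build the quadratic network on the graph of \cite{ABBBN} with $p_1=p_2=p$. Then Theorem~\ref{thm:main} holds with $\cR_{2,M}(g)$ replaced, in the first inclusion, by the family obtained when $S_2$ in Definition~\ref{def:reach} must be a singleton. In particular, all sparse staircase functions are learned.
\end{theorem}

\section{Limitations and societal impacts}\label{sec:limits}
The conjecture of \cite{ABBBN} that SGD on ReLU ResNets learns staircases remains open. Our algorithm is standard, but the proof uses sparse connectivity, quadratic or product units, saturation, and a small initialization. Our network also differs from that of \cite{ABBBN}: it has the $\tanh$, a trained output layer and, except in Theorem~\ref{thm:equal}, skip edges between hidden layers. The polynomials are very large, and we do not improve the exponents of \cite{ABBBN} or \cite{RWL}. We treat only uniform inputs. The work is mathematical, and we see no direct societal impact.

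\appendix

\section{Formal Theorem Statement}

\begin{theorem}\label{thm:formal}
For every $k\ge2$ there are integers $C_1,C_2$ such that Theorem~\ref{thm:main} holds with the following choices. For the graph, take
\begin{gather*}
Q=\lceil C_2nBM/(\eps\delta)\rceil,\qquad M'=Q^{k+3},\qquad L=N=Q^{2k+9},\\
q=N^{-k-3},\qquad p=q^{k+1},\qquad W=Np^{-k}q^{1-k}.
\end{gather*}
Let $Z=(k+2)(n+1+LW)^2$, which bounds the number of potential weights. Let $D=Z^6$, $H=Q^3$ and $\nu=D^{-C_1}$, and take
\[
\gamma=\nu^2,\qquad \alpha=\nu^{3/(k-1)},\qquad \eta=\nu^{47},\qquad T=H\nu^{-5}.
\]
\end{theorem}

We treat both networks together, with $\iota=1$ for the quadratic network and $\iota=0$ for the product network. Terms involving a bias are absent when $\iota=0$. We put $R=D^6$ and $\lambda=\alpha^{k-1}=\nu^3\le\alpha$.

The letter $C$ denotes a positive constant that depends only on $k$ and may change from line to line. \emph{In the appendices, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide a factor $D^C$}, and for functions of $x$ they refer to the supremum norm. In particular, sums over all neurons or weights are absorbed. None of these constants depends on $C_1$ or $C_2$. We choose $C_1$ so large that each of the finitely many $O(\nu)$ and $O(\alpha)$ bounds below is at most $D^{-20}$. We then choose $C_2$ so large that $Q$ is large compared with all constants and $\log(1/\nu)\le D$. The inductions over layers and over time use only explicit bounds, so hidden factors do not compound.

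\subsection{Basic definitions}

\paragraph{Blow-up time.}
Let $X$ be the vector field $X_i(Y)=\prod_{j\ne i}Y_j$ on vectors $Y=(Y_0,\dots,Y_k)$. Suppose that $|Y_i|$ is minimized at a unique index $i_*$. For $j\ne i_*$ let $\Delta_j=Y_j^2-Y_{i_*}^2$ and $s_j=\sgn Y_j$. Define
\[
s_{i_*}=\prod_{j\ne i_*}s_j,\qquad \zeta(Y)=s_{i_*}Y_{i_*},\qquad
\Xi(Y)=\int_{\zeta(Y)}^\infty\prod_{j\ne i_*}(\omega^2+\Delta_j)^{-1/2}\,\dd\omega .
\]

\begin{claim}\label{cl:xi}
\begin{enumerate}
\item[(a)] Along $\dot Y=X(Y)$, each $Y_i^2-Y_j^2$ is constant, $\dot\zeta>0$, and $\dot\Xi=-1$.
\item[(b)] $\Xi(Y)\ge\|Y\|_\infty^{1-k}/(k-1)$. If $\zeta\ge1$, then $\Xi\le1/\zeta$.
\item[(c)] If $Y=O(1)$ and all $\Delta_j\ge1/(2D)$, then $\nabla\Xi(Y)=O(1)$.
\item[(d)] If $Y$ is standard Gaussian, then $\PP[\Xi(Y)\le1]\ge1/C$, and $\Xi(Y)$ has density at most $C$.
\end{enumerate}
\end{claim}
\begin{proof}
Every $Y_i^2$ has derivative $2\prod_jY_j$, and $\dot\zeta=\prod_{j\neq i_*}(\zeta^2+\Delta_j)^{1/2}$. This gives (a), and shows that $\Xi$ is the time to blow-up. The first part of (b) follows from $\|X(Y)\|_\infty\le\|Y\|_\infty^k$. For the second, bound the integrand by $\omega^{-2}$. For (c), use $|\partial_\zeta\Xi|\le(2D)^{k/2}$, $|\partial_{\Delta_j}\Xi|\le D\,\Xi$ and $\Xi=O(1)$. For (d), note that $\Xi\le1$ when all $Y_j\ge1$. Also $\Xi(Y)=\Xi(Y/\|Y\|)\,\|Y\|^{1-k}$. The two factors are independent, the first is at least $1/(k-1)$, and the second has bounded density.
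\end{proof}

\paragraph{The race.}
The following process depends only on $g$, the graph and $w^0$.

\begin{definition}[Race]
At the start the \emph{active} neurons are the inputs. Input $i$ has feature $h_i=f_i$, label $S_i$ given by $h_i=\chi_{S_i}$, and due time $\tau_i=0$. A hidden neuron $v$ becomes a \emph{candidate} once it has exactly $k$ edges $e_1,\dots,e_k$ from active neurons $u_1,\dots,u_k$, one at each port in the product network. These are its \emph{core} edges and parents. Set
\begin{gather*}
S_v=S_{u_1}\triangle\cdots\triangle S_{u_k},\qquad \theta_v=\ip{g}{h_{u_1}\cdots h_{u_k}},\qquad
Y_v=\alpha^{-1}\big(\sgn(\theta_v)c_v,a_{e_1},\dots,a_{e_k}\big),\\
\xi_v=\Xi(Y_v^0)/|\theta_v|,\qquad \tau_v=\max_j\tau_{u_j}+\xi_v .
\end{gather*}
Here $Y_v^0$ is the value of $Y_v$ at $w^0$, $\sgn0=1$, and $\xi_v=\infty$ if $\theta_v=0$.

In each round, consider the candidates with $\tau_v\le H$ whose label is not held by an active neuron. If there are none, the race ends. Otherwise the one with the least due time \emph{wins}. It becomes active, with feature $h_v=\prod_{j=1}^ks_jh_{u_j}=\pm\chi_{S_v}$, where the $s_j$ are the signs associated with $Y_v^0$. The race is abandoned if some neuron ever has more than $k$ edges from active neurons.
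\end{definition}

Let $v_1,\dots,v_J$ be the winners in order, and let $\cA$ be the set of labels of the inputs and winners. These labels are distinct. A new candidate is due later than its core parents. Hence the due times of the winners are nondecreasing, and if the race is not abandoned then
\begin{equation}\label{eq:race}
\text{each candidate $v$ with $\tau_v\le H$ has its label held by an active $u$ with $\tau_u\le\tau_v$.}
\end{equation}

\begin{definition}[Good initialization]
The graph and $w^0$ are \emph{good} if:
\begin{enumerate}
\item[(G1)] the entries of $w^0/\alpha$ have magnitude at most $Q$, and their squares are pairwise at least $1/D$ apart;
\item[(G2)] the race is not abandoned;
\item[(G3)] the numbers $0$, $H$ and the finite due times of the candidates are pairwise at least $1/D$ apart;
\item[(G4)] $\cR_{k,M}(g)\subseteq\cA$.
\end{enumerate}
\end{definition}

Under (G1), Claim~\ref{cl:xi}(b) gives, for every candidate,
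\begin{equation}\label{eq:xilow}
\Xi(Y_v^0)\ge2Q^{-k}=2H/M'.
\end{equation}
So every winner has $|\hat g(S_v)|=|\theta_v|\ge1/M'\ge1/D$, and therefore $\cA\subseteq\cR_{k,M'}(g)$. By Parseval's identity $J\le(BM')^2\le Q^{2k+8}$, so there are fewer than $N$ active neurons.

\paragraph{States.}
Fix a good initialization. An \emph{approximate flow} is a Lipschitz path with $w(0)=w^0$ and
\begin{equation}\label{eq:flow}
\|\dot w(t)+\nabla\ell(w(t))\|_\infty\le\nu^{14}\quad\text{for almost every } t.
\end{equation}
Write $r=g-f$, so that $-\nabla\ell=\ip{r}{\nabla_wf}$. We call $\nu^5t$ the \emph{race time}.

Inputs are always \emph{settled}, and hidden neurons start \emph{dormant}. A candidate $v$ \emph{wakes} when $\zeta(Y_v)$ first reaches $R$. We will show that only winners wake. For a winner $v$, let $\varsigma=\sgn\ip{g}{h_v}=s_0\sgn\theta_v$. Dropping the index $v$, we use the oriented variables
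\[
c=\varsigma c_v,\qquad a_j=s_ja_{e_j},\qquad h_{(j)}=s_jh_{u_j},\qquad \theta=|\theta_v|,\qquad \rho=\varsigma\ip{r}{h_v}.
\]
After waking, $v$ is \emph{rising} until $\rho$ first equals $\gamma$, and it is \emph{settled} from then on. A hidden neuron that is rising or settled is \emph{awake}. Its inner weights are $\psi=(a_1,\dots,a_k,b_v)$. A weight is \emph{small} unless it is an input readout $c_i$ or a coordinate of $(c,\psi)$ for an awake neuron.

We compare an awake neuron with an idealized neuron, whose core parents compute their features exactly and whose other parents vanish. Its port values $\tilde z_\pi$ are $a_\pi h_{(\pi)}$ in the product network and $a_1h_{(1)}+a_2h_{(2)}$ in the quadratic network. Its pre-activation is
\[
\tilde P=Ah_v+G,\qquad A=a_1\cdots a_k,\qquad G=\iota\big(\tfrac12(a_1^2+a_2^2)+b_v\big).
\]
With $P_\pm=G\pm A$, its output is $F=\tanh\tilde P=\Phi h_v+\EE F$, where
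\[
\Phi=\tfrac12(\tanh P_+-\tanh P_-).
\]
We also put $m=\Phi^{1/k}$, $d=1-\Phi$ and $\kappa=\gamma c\,d\,m^{k-1}$. Since $2d=(1-\tanh P_+)+(1+\tanh P_-)$,
\begin{equation}\label{eq:defect}
0\le1-h_vF\le2d,\qquad \sech^2\tilde P\le4d .
\end{equation}
A star, as in $m_*$ or $\kappa_*$, refers to the rising neuron. Starred quantities are zero if there is none.

\begin{definition}[Invariants]
\begin{enumerate}
\item[(I0)] The neurons that have woken are $v_1,\dots,v_j$ for some $j\ge0$. Each woke after its predecessor had settled, and $v_i$ woke at a race time within $(i-\frac12)D^{-3}$ of $\tau_{v_i}$.
\item[(I1)] Small weights have magnitude at most $3R\alpha$, and input readouts at most $D^3$. For a dormant candidate, the squares of the coordinates of $Y_v$ are pairwise at least $1/(2D)$ apart.
\item[(I2)] A settled hidden neuron has $\|\psi\|\le2D^2$, $d\le D^3\gamma^2$ and $|\gamma c-\theta|\le3\gamma$.
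\item[(I3)] A rising neuron has $m\ge\alpha$, $\alpha\le c\le D/\gamma$, $\|\psi\|\le D^2m$, $\nu^5\le d\le D/c^2$, $P_+\ge-1$ and $P_-\le1$.
\end{enumerate}
\end{definition}

By (G2) and (I0), at most one neuron is rising, the core parents of an awake neuron are settled, and its other parents are dormant. Consequently every edge leaving a neuron that is not settled has a small weight, and all children of the rising neuron are dormant.

\subsection{Proof organization}
Appendix~\ref{app:sgd} shows that SGD satisfies \eqref{eq:flow} for a short time from any point at which the invariants hold. Appendix~\ref{app:neuron} analyzes one neuron along an approximate flow and recovers (I1)--(I3) with slack. Appendix~\ref{app:net} shows that the initialization is good, recovers (I0), and concludes. In Appendices~\ref{app:sgd} and~\ref{app:neuron} the initialization is assumed good.

\section{Correctness of SGD: follows the gradient flow}\label{app:sgd}

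\begin{lemma}\label{lem:block}
Suppose that the invariants hold at an iterate $w^i$. Traverse the segment from $w^i$ to $w^{i+\nu^{-32}}$ at constant speed in time $\nu^{-32}\eta=\nu^{15}$. With conditional probability at least $1-2Ze^{-1/\nu}$, this path satisfies \eqref{eq:flow}.
\end{lemma}

The lemma needs a polynomial smoothness bound for a network of polynomial depth. The three claims below concern a point at which the invariants hold.

\subsection{The forward pass}

\begin{claim}\label{cl:forward}
\begin{enumerate}
\item[(a)] If $v$ is dormant, then $z_{v,\pi}=O(\alpha)$, $P_v=O(\lambda)$, and $f_v=\iota b_v+O(\alpha^k)=O(\lambda)$.
\item[(b)] If $v$ is awake, then $z_{v,\pi}=\tilde z_\pi+O(\lambda m)=O(m)$ and
\begin{gather*}
f_v=F+O(\lambda m^k),\qquad F=O(m^{k-1}),\qquad \sech^2P_v=(1+O(\lambda m^k))\sech^2\tilde P,\\
\nabla_\psi f_v=\nabla_\psi F+O(\lambda dm^{k-1}),\qquad \partial_{a_j}F=O(dm^{k-1}),\qquad \partial_{b_v}F=O(d).
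\end{gather*}
\item[(c)] If $v$ is settled, then $\|f_v-h_v\|_\infty\le4D^3\gamma^2$.
\end{enumerate}
\end{claim}
\begin{proof}
Part (a) follows from (I1) and $|f_u|\le1$. Recall that $\alpha=\lambda$ when $\iota=1$.

We prove (b) and (c) by induction on the layer, (c) being trivial for inputs. An awake neuron has $m\ge\alpha$ and $\psi=O(m)$. By (c) for its core parents and (a) for its other parents,
\[
z_{v,\pi}-\tilde z_\pi=O(m\gamma^2+\alpha\lambda)=O(\lambda m).
\]
Hence $P_v=\tilde P+O(\lambda m^k)$ and $\partial_{a_j}P_v=\partial_{a_j}\tilde P+O(\lambda m^{k-1})$. Moreover $\tilde P=O(m^k+\iota m)=O(m^{k-1})$ and $\partial_{a_j}\tilde P=O(m^{k-1})$. The functions $\log\sech^2$ and $\log(1\pm\tanh)$ are $2$-Lipschitz. With \eqref{eq:defect} this gives (b), and also $1-h_vf_v\le2(1-h_vF)\le4d$. Now (I2) gives (c).
\end{proof}

\subsection{The backward pass}
For a hidden neuron $v$, let $\beta_v=\partial f/\partial f_v$ and $\mu_{v,\pi}=\partial f/\partial z_{v,\pi}$ be the backpropagated derivatives. They are functions of $x$, and
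\begin{equation}\label{eq:backprop}
\beta_v=\gamma c_v+\sum_{e=(v,v',\pi)}a_e\mu_{v',\pi},\qquad
\mu_{v,\pi}=\beta_v\sech^2(P_v)\frac{\partial P_v}{\partial z_{v,\pi}} .
\end{equation}

\begin{claim}\label{cl:backward}
\begin{enumerate}
\item[(a)] If $v$ is dormant, then $\beta_v=O(\gamma\alpha)$ and $\mu_{v,\pi}=O(\gamma\alpha^k)$.
\item[(b)] If $v$ is settled, then $\beta_v=\gamma c_v(1+O(\gamma))$ and $\mu_{v,\pi}=O(\kappa)=O(\gamma^2)$.
\item[(c)] If $v$ is rising, then $\beta_v=\gamma c_v(1+O(\lambda\alpha))$ and $\mu_{v,\pi}=O(\kappa)=O(\gamma m^{k-1})$.
\item[(d)] The derivative of $f$ in any weight other than an input readout is $O(\gamma)$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $\bar\mu=\max_{v,\pi}\|\mu_{v,\pi}\|_\infty$. By \eqref{eq:backprop} and Claim~\ref{cl:forward}, for a dormant, settled or rising neuron respectively, $\mu_{v,\pi}$ is
\[
O\big(\lambda(\gamma\alpha+\alpha\bar\mu)\big),\qquad O\big(\gamma^2(1+\bar\mu)\big),\qquad O\big(d(\gamma c+\alpha\bar\mu)\big).
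\]
By (I3), the rising neuron has $cd\le\sqrt D$. Thus $\bar\mu\le O(\gamma)+\bar\mu/2$, so $\bar\mu=O(\gamma)$. Substituting this in \eqref{eq:backprop} gives (a). It also gives (b), because $1/(2D)\le\gamma c\le D$ for a settled neuron. The rising neuron has only dormant children, so $\beta_v=\gamma c_v+O(\gamma\alpha^{k+1})$, and $c\ge\alpha$ gives (c). The derivatives in (d) are $\gamma f_v$, $\mu_{v,\pi}f_u$ and $\beta_v\sech^2P_v$, and each is $O(\gamma)$.
\end{proof}

\subsection{The loss is smooth near the trajectory}

\begin{claim}\label{cl:smooth}
If $\|w'-w\|_\infty\le\nu^4$, then the first and second derivatives of $\ell(x,y;\cdot)$ at $w'$ are $O(1)$.
\end{claim}
\begin{proof}
At $w'$, the bounds on the small weights, and on $\|\psi\|$ and $d$ for settled neurons, hold up to a factor $2$. The proof of Claim~\ref{cl:forward} for dormant and settled neurons uses nothing else, so it applies at $w'$ with doubled constants.

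Fix $x$, and write the equations defining the vector $\mathbf f$ of hidden values as $\mathbf f=\mathcal N(\mathbf f,w')$. The first and second derivatives of $\mathcal N$ are $O(1)$. The matrix $K=\partial\mathcal N/\partial\mathbf f$ has zero diagonal. Its entries are $O(\lambda)$, except in the row of the rising neuron. So every product $K_{vv'}K_{v'u}$ is $O(\lambda)$. It follows that $\|K^2\|\le1/2$ and
\[
(I-K)^{-1}=(I+K)(I-K^2)^{-1}=O(1).
\]
Differentiating $\mathbf f=\mathcal N(\mathbf f,w')$ once and twice shows that the first and second derivatives of $\mathbf f$ are $O(1)$. Finally, $y$, $c_i$ and $\gamma c_v$ are $O(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}
By Claim~\ref{cl:smooth} and induction on the step, the $\nu^{-32}$ iterates stay within $O(\nu^{15})$ of $w^i$. So, up to $O(\nu^{15})$, the velocity of the segment is minus the average of $\nu^{-32}$ independent sample gradients evaluated at $w^i$. By Hoeffding's inequality, a given coordinate of this average is more than $\nu^{15}$ from its mean with probability at most $2\exp(-\nu^{-2}D^{-C})\le2e^{-1/\nu}$. Also $\nabla\ell$ varies by $O(\nu^{15})$ along the segment. Outside the stated failure probability, the total error is $O(\nu^{15})\le\nu^{14}$. \qed

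\section{Correctness for one neuron: learns and keeps the product of its parents}\label{app:neuron}

\begin{assumption}\label{ass}
The path $w$ is an approximate flow on $[0,t^*]$, where $0<t^*\le T$, and the invariants hold on $[0,t^*)$.
\end{assumption}

This assumption is in force throughout the section. All estimates extend to $t^*$ by continuity, and all time integrals are over subsets of $[0,t^*]$.

\subsection{The residual}

\begin{claim}\label{cl:res}
We have $r=O(1)$, and:
\begin{enumerate}
\item[(a)] For every input $i$, $\ip{r}{f_i}=O(\nu^4+e^{-t})$ and $|c_i|\le D^2$. Once some neuron has woken, $e^{-t}\le\nu^4$.
\item[(b)] An awake neuron has $\rho=\theta-\gamma c\Phi+O(\lambda)$. If it is settled, then $\rho=\theta-\gamma c+O(\lambda)=O(\gamma)$.
\item[(c)] If no settled neuron has label $S$, then $\hat r(S)=\hat g(S)+O(\lambda+m_*^k)$.
\end{enumerate}
\end{claim}
\begin{proof}
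By Claim~\ref{cl:forward},
\begin{equation}\label{eq:output}
f=\sum_{i\in V_0}c_if_i+\sum_{v\text{ awake}}\gamma c_vF_v+O(\lambda).
\end{equation}
Active neurons have distinct labels, so this gives $r=O(1)$, (b) and (c).

By Claim~\ref{cl:backward}(d), the weights other than input readouts move at speed $O(\gamma)$, and they change $f$ at rate $O(\gamma^2)$. The inputs are orthonormal, so
\[
\tfrac{\dd}{\dd t}\ip{r}{f_i}=-\ip{r}{f_i}+O(\gamma^2).
\]
Thus $|\ip{r}{f_i}|\le(B+1)e^{-t}+O(\nu^4)$. Since $|\gamma c_v|\le D$ for all hidden $v$, also $|c_i|\le2B+2+ZD\le D^2$. By (I0) and (G3), no neuron wakes before time $\nu^{-5}/(2D)\ge\nu^{-4}$.
\end{proof}

\subsection{A rising neuron saturates}

\begin{claim}\label{cl:loj}
For a rising neuron, $\frac1{10}dm^{k-1}\le\|\nabla_\psi\Phi\|\lesssim dm^{k-1}$.
\end{claim}
\begin{proof}
Since $\tanh$ is increasing and $1$-Lipschitz, $A\ge\Phi>0$. The $a_j$ are positive at waking, because the gaps in (I1) keep $i_*$ and the signs $s_j$ fixed while the neuron is dormant. By continuity they remain positive. Let $\sigma_\pm=\sech^2P_\pm$. From $P_+\ge-1$, $P_-\le1$ and $1-\tanh1>1/5$ we get
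\[
\sigma_+\ge\tfrac15(1-\tanh P_+),\qquad \sigma_-\ge\tfrac15(1+\tanh P_-),\qquad\text{so}\qquad \sigma_++\sigma_-\ge\tfrac25d .
\]

In the product network, $\partial_{a_j}\Phi=\frac12(\sigma_++\sigma_-)A/a_j$. For the smallest $a_j$ we have $A/a_j\ge A^{1-1/k}\ge m^{k-1}$, which gives the lower bound.

In the quadratic network, $P_\pm=\frac12(a_1\pm a_2)^2+b_v$. Therefore
\[
\partial_{a_1}\Phi+\partial_{a_2}\Phi=\sigma_+(a_1+a_2)\ge2m\sigma_+,\qquad 2\partial_{b_v}\Phi=\sigma_+-\sigma_- .
\]
As $m\le1$, we obtain $m(\sigma_++\sigma_-)=2m\sigma_+-m(\sigma_+-\sigma_-)\le4\|\nabla\Phi\|$, which again gives the lower bound.

For the upper bound, $\partial_{a_j}\Phi=O(dm^{k-1})$ by Claim~\ref{cl:forward}(b). Also $|\sigma_+-\sigma_-|=|\tanh^2P_+-\tanh^2P_-|\le4\Phi$, and $|\sigma_+-\sigma_-|\le4d$ by \eqref{eq:defect}. So $|\partial_{b_v}\Phi|\le2\min(\Phi,d)\le4\Phi d$.
\end{proof}

\begin{lemma}[Rising neurons]\label{lem:rise}
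Let a winner wake at or before $t^*$, in accordance with (I0).
\begin{enumerate}
\item[(a)] At waking $\rho>\gamma$. The inequalities (I3) are strict at waking and for as long as the neuron is rising.
\item[(b)] It is rising for at most $D^{-4}$ units of race time. Over this period, $\int m^{k-1}\dd t=O(\nu^{-4})$ and $\int\kappa\,\dd t=O(1)$.
\item[(c)] At the moment it settles, $\|\psi\|\le D^2$, $d\le CD^2\gamma^2$ and $|\gamma c-\theta|\le2\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Waking.} By (I1) and $\zeta=R$, we have $c,a_j\in[R\alpha,3R\alpha]$ and $|b_v|\le3R\alpha$. Hence $P_\pm=O(\lambda)$, $\Phi=A(1+O(\lambda^2))$, $m\in[R\alpha/2,3R\alpha]$, $\|\psi\|\le Cm$ and $d\ge1/2$. So (I3) is strict. By Claim~\ref{cl:res}(c), $\rho=\theta+O(\lambda)>\gamma$.

\emph{Equations of motion.} While the neuron rises, $\rho\ge\gamma$. If $\rho<\theta/2$, then $\gamma c\Phi\ge\theta/3$ by Claim~\ref{cl:res}(b), so $m\gtrsim1$ and $c\gtrsim1/\gamma$. If $\rho\ge\theta/2$, we use $m\ge\alpha$. In both cases
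\begin{equation}\label{eq:rhom}
\rho m^{k-1}\gtrsim\nu^3 .
\end{equation}
Both $F$ and $\nabla_\psi F$ lie in the span of $1$ and $h_v$, and $\ip{r}{1}=O(\nu^4)$. So Claims~\ref{cl:forward}(b) and~\ref{cl:backward}(c) give
\begin{align*}
\dot c&=\gamma\big(\rho\Phi+O(\nu^4m+\lambda m^k)\big)+O(\nu^{14}),\\
\dot\psi&=\gamma c\big(\rho\nabla\Phi+O(\nu^4d+\lambda dm^{k-1})\big)+O(\nu^{14}).
\end{align*}
For the bias coordinate we used $\alpha\le m$ and $k=2$. By \eqref{eq:rhom} and $\lambda\le\nu\rho$, we have $\nu^4+\lambda m^{k-1}\lesssim\nu\rho m^{k-1}$. By \eqref{eq:rhom} and (I3), both $\nu\gamma\rho\Phi$ and $\nu\gamma\rho c\,dm^{k-1}$ are $\gtrsim\nu^{14}$. With Claim~\ref{cl:loj} we conclude that
\begin{equation}\label{eq:motion}
\dot c=\gamma\rho\Phi\,(1+O(\nu)),\qquad \dot\psi=\gamma\rho c\,\big(\nabla\Phi+O(\nu\|\nabla\Phi\|)\big).
\end{equation}
In particular $c$ and $\Phi$ increase, so the lower bounds on $c$ and $m$ remain strict.

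\emph{Saturation.} Let $U=m^2/d=\Phi^{2/k}/(1-\Phi)$. By \eqref{eq:motion},
\[
\frac{\dd U}{\dd c}=c\,\Big(\frac{2d}k+\Phi\Big)\Big(\frac{\|\nabla\Phi\|}{dm^{k-1}}\Big)^2(1+O(\nu)).
\]
The factor $2d/k+\Phi$ lies in $[2/k,1]$, and $U/c^2\in[1/C,C]$ at waking. By Claim~\ref{cl:loj}, it follows that $c^2/C\le U\lesssim c^2$ throughout. Since $m\le1$ and $\max(\Phi,d)\ge1/2$, the lower bound gives
\begin{equation}\label{eq:sat}
d\le C/c^2,\qquad m\ge\min(c,1)/C .
\end{equation}
Claim~\ref{cl:res}(b) and $\rho\ge\gamma$ give $\gamma c\Phi\le\theta\le B$, and hence $\gamma c\le CB<D$. The upper bound on $U$ now gives $d=m^2/U\gtrsim\min(1,c^{-2})\gtrsim\nu^4$, so $d>\nu^5$.

\emph{Length of the path.} By \eqref{eq:motion}, $\dot\Phi\ge\frac12\|\nabla\Phi\|\|\dot\psi\|$. So the distance travelled by $\psi$ since waking is at most
\begin{equation}\label{eq:length}
20\int_0^\Phi\frac{\omega^{1/k-1}}{1-\omega}\,\dd\omega\le20m\big(k+\log(1/d)\big)\le CDm .
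\end{equation}
Therefore $\|\psi\|\le CDm<D^2m$.

\emph{The bounds on $P_\pm$.} In the product network, $P_\pm=\pm A$ and there is nothing to prove. In the quadratic network,
\[
\nabla P_\pm\cdot\nabla\Phi=\pm\sigma_\pm(a_1\pm a_2)^2+\tfrac12(\sigma_+-\sigma_-).
\]
If $P_+\le0$, then $P_-<P_+\le0$, so $\sigma_+\ge\sigma_-$ and $\nabla P_+\cdot\nabla\Phi\ge0$. At such times \eqref{eq:motion} gives $\dot P_+\ge-O(\nu\|\dot\psi\|)$. Since $P_+=O(\lambda)$ at waking, \eqref{eq:length} yields $P_+\ge-O(\nu)$ throughout. Similarly, if $P_-\ge0$, then $\sigma_+\le\sigma_-$ and $\nabla P_-\cdot\nabla\Phi\le0$. So $P_-\le O(\nu)$ throughout. This proves (a).

\emph{Duration.} While $c\le1$ we have $\rho\ge\theta/2$, so $\dot c\ge\gamma\theta m^k/4\ge\gamma\theta c^k/C$. This stage takes time at most
\[
\frac{C}{\gamma\theta(R\alpha)^{k-1}}\le CD^{-5}\nu^{-5}.
\]
Its contribution to $\int m^{k-1}\dd t$ is $\lesssim\gamma^{-1}\int_\alpha^1\dd c/c\lesssim\gamma^{-1}$.

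When $c\ge1$, \eqref{eq:sat} gives $\Phi\ge1/C$. Put $\bar\rho=\theta-\gamma c\Phi$, which lies in $[\rho/2,2\rho]$ by Claim~\ref{cl:res}(b). Then $\dot{\bar\rho}\le-\gamma\Phi\dot c\le-\gamma^2\bar\rho/C$, while $\gamma/2\le\bar\rho\le B$. So this second stage takes time $O(\nu^{-4})$. The total race time is at most $CD^{-5}+O(\nu)<D^{-4}$, and $\int m^{k-1}\dd t=O(\nu^{-4})$.

When $\rho\ge\theta/2$, we have $\kappa\lesssim\|\dot\psi\|$, whose integral is $O(1)$ by \eqref{eq:length}. At other times $c\gtrsim1/\gamma$. Such times belong to the second stage, and there $\kappa\le C\gamma/c=O(\nu^4)$. This proves (b).

\emph{Settling.} When $\rho=\gamma$, we have $\gamma c\Phi=\theta-\gamma+O(\lambda)$. So $c\ge1/(2D\gamma)$, and \eqref{eq:sat} gives $d\le CD^2\gamma^2$. Then $|\gamma c-\theta|\le\gamma+O(\lambda)+\gamma cd\le2\gamma$.
\end{proof}

\subsection{A settled neuron stays settled}

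\begin{lemma}[Settled neurons]\label{lem:settled}
The inequalities (I2) are strict from the moment a neuron settles up to and including $t^*$.
\end{lemma}
\begin{proof}
By Claims~\ref{cl:forward}(b) and~\ref{cl:backward}(b), $\dot\psi=\gamma c_v\ip{r}{\nabla_\psi F}+O(\gamma^3)$. Each coordinate of $\nabla_\psi F$ is $O(\gamma^2)$ and lies in the span of $1$ and $h_v$. By Claim~\ref{cl:res}, the residual has correlation $O(\gamma)$ with both. So $\dot\psi=O(\gamma^3)$, and after settling $\psi$ moves by $O(\gamma^3T)=O(\nu)$ in total. Hence $P_\pm$ move by $O(\nu)$, and $d$ changes by a factor of at most $2$. Finally, Claim~\ref{cl:res}(b) gives
\[
\tfrac{\dd}{\dd t}(\gamma c-\theta)=-\gamma^2\big(\gamma c-\theta+O(\lambda)\big),
\]
so $|\gamma c-\theta|$ remains at most $2\gamma$. The starting values are given by Lemma~\ref{lem:rise}(c).
\end{proof}

\subsection{A dormant neuron keeps time}

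A dormant candidate is \emph{running} if all its core parents are settled and no settled neuron has its label. Let $\run_v(t)$ be the amount of race time for which $v$ has been running by time $t$.

\begin{lemma}[Dormant neurons]\label{lem:dormant}
The inequalities (I1) are strict on $[0,t^*]$. Up to and including its waking time, every candidate satisfies
\begin{equation}\label{eq:clock}
\Xi(Y_v(t))=\Xi(Y_v^0)-|\theta_v|\run_v(t)+O(\nu).
\end{equation}
\end{lemma}
\begin{proof}
All errors will be measured by
\[
\cE(t)=\nu+m_*^{k-1}+\nu^{-3}(e^{-t}+\kappa_*).
\]
There are fewer than $N$ winners, so Lemma~\ref{lem:rise}(b) and $T=H\nu^{-5}$ give
\begin{equation}\label{eq:budget}
\nu^5\int\cE\,\dd t=O(\nu).
\end{equation}
We use four estimates.
\begin{enumerate}
\item[(i)] $f_u=h_u+O(\cE)$ if $u$ is settled, and $f_u=O(\cE)$ otherwise.
\item[(ii)] $\mu_{v,\pi}=O(\gamma\cE)$ for all hidden $v$. Hence $\beta_v=\gamma c_v+O(\gamma\alpha\cE)$ for dormant $v$.
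\item[(iii)] $\hat r(S)=O(\cE)$ if $S$ is the label of a settled neuron, and $\hat r(S)=\hat g(S)+O(\cE)$ otherwise. Moreover $\hat r(\emptyset)=O(\lambda\cE)$.
\item[(iv)] In the quadratic network, $\ip{r}{\mu_v}=O(\nu^5\cE)$ for all hidden $v$.
\end{enumerate}
The first three restate Claims~\ref{cl:forward}, \ref{cl:backward} and~\ref{cl:res}. For (iv), a dormant neuron has $\mu_v=O(\gamma\alpha^2)=O(\nu^8)$. An awake neuron has
\[
\mu_v=\gamma c_v\sech^2(\tilde P)\,(a_1h_{(1)}+a_2h_{(2)})+O(\gamma\kappa).
\]
Since $\sech^2\tilde P$ is in the span of $1$ and $h_{(1)}h_{(2)}$, the main term is in the span of $h_{(1)}$ and $h_{(2)}$. It has size $O(\kappa)$, and both core parents are settled. So $\ip{r}{\mu_v}=O(\gamma\kappa)$ by Claim~\ref{cl:res}. This is $O(\nu^6)$ for a settled neuron and $O(\nu^2\kappa_*)$ for the rising one, which proves (iv).

We now go through the small weights. Note that $\gamma\alpha^k=\alpha\nu^5$, and that the error allowed in \eqref{eq:flow} is less than $\alpha\nu^5\cE$.

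\emph{Case 1: a non-core edge $e=(u,v,\pi)$ into an awake neuron.} Here $u$ is dormant, so $f_u=\iota b_u+O(\alpha^k)$. By (ii) and (iv),
\[
\dot a_e=\iota b_u\ip{r}{\mu_{v,\pi}}+O(\gamma\alpha^k\cE)=O(\alpha\nu^5\cE).
\]

\emph{Case 2: the bias of a dormant neuron.} We have $\sech^2P_v=1+O(\lambda^2)$. By \eqref{eq:backprop}, (iii) and (iv),
\[
\dot b_v=\gamma c_v\hat r(\emptyset)+\sum_{e=(v,v',\pi)}a_e\ip{r}{\mu_{v'}}+O(\alpha\nu^5\cE)=O(\alpha\nu^5\cE).
\]

\emph{Case 3: the readout and incoming edges of a dormant neuron $v$.} Let $\bar P_v$ be obtained from $P_v$ by dropping the bias, replacing each settled parent by its feature, and replacing all other parents by $0$. By (i),
\[
f_v=\iota b_v+\bar P_v+O(\alpha^k\cE),\qquad \partial_{a_e}f_v=\partial_{a_e}\bar P_v+O(\lambda\cE).
\]
The errors $O(\lambda^3)$ from linearizing $\tanh$ are included here. By (ii), and because $b_v\hat r(\emptyset)=O(\alpha^k\cE)$,
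\[
\dot c_v=\gamma\ip{r}{\bar P_v}+O(\alpha\nu^5\cE),\qquad
\dot a_e=\gamma c_v\ip{r}{\partial_{a_e}\bar P_v}+O(\alpha\nu^5\cE).
\]
By (G2), $v$ has at most $k$ edges from settled neurons. If $v$ is a candidate whose core parents are all settled, then $\bar P_v$ is $\prod_ja_{e_j}h_{u_j}$ plus a term independent of $x$. In every other case $\bar P_v$ is independent of $x$. By (iii), terms independent of $x$ contribute only to the error.

Combining the cases and using (iii) again, a dormant candidate satisfies
\begin{equation}\label{eq:Y}
\dot Y_v=\nu^5\Big(|\theta_v|\,\mathbf 1[v\text{ is running}]\,X(Y_v)+O(\cE)\Big),
\end{equation}
and every other small weight has derivative $O(\alpha\nu^5\cE)$. By \eqref{eq:budget} and (G1), these other weights stay below $(Q+1)\alpha$.

By \eqref{eq:Y}, \eqref{eq:budget} and Claim~\ref{cl:xi}(a), the differences of the squares of the coordinates of $Y_v$ change by $O(\nu)$, and $\zeta(Y_v)\ge\zeta(Y_v^0)-O(\nu)\ge-Q-1$. Also $\zeta(Y_v)\le R$ until $v$ wakes. So $\|Y_v\|_\infty^2\le R^2+Q^2+1\le4R^2$. Together with (G1) and Claim~\ref{cl:res}(a), this makes (I1) strict. Finally, \eqref{eq:clock} follows from \eqref{eq:Y}, \eqref{eq:budget} and Claim~\ref{cl:xi}(a),(c).
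\end{proof}

\section{Correctness for the whole network (proof of Theorem~\ref{thm:formal})}\label{app:net}

\subsection{The initialization is good with high probability}

\begin{lemma}\label{lem:good}
Properties (G1)--(G4) hold with probability at least $1-\delta/2$.
\end{lemma}
\begin{proof}
Draw an initial weight for every potential edge, independently of the graph. We show that each failure has probability at most $C/Q$.

\emph{(G1).} Squares that differ by less than $1/D$ come from absolute values that differ by less than $D^{-1/2}$. So (G1) holds for all potential weights, except with probability at most $2Ze^{-Q^2/2}+CZ^2D^{-1/2}$.

\emph{(G2).} Condition on potential weights that satisfy (G1), so that fewer than $N$ neurons become active. Reveal the outgoing edges of the active neurons in order of activation, inputs first. The identity of the next active neuron is determined by the edges already revealed. Its outgoing edges therefore still have their original distribution.

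Fix a hidden neuron $v$ and $l$ distinct pairs $(i,\pi)$. The probability that, for each pair, the $i$th active neuron exists and has an edge to port $\pi$ of $v$ is at most $p^l$. The probability that this happens with skip edges only is at most $(pq)^l$. So (G2) fails with probability at most
\[
LW(kN)^{k+1}p^{k+1}=k^{k+1}q .
\]
Likewise, some candidate has only skip edges in its core with probability at most
\[
LW(kN)^k(pq)^k=k^k/N .
\]
Outside this event, each winner lies one layer above one of its core parents. Then $v_j$ lies in a layer of index at most $j$, and no winner lies in $V_L$.

\emph{(G3).} Now condition on the graph instead, and reveal the weights in $Y_v^0$ when $v$ becomes a candidate. The race has not used them before. So $Y_v^0$ is standard Gaussian given the past, and by Claim~\ref{cl:xi}(d) a finite due time has conditional density at most $C|\theta_v|\le CB$. There are at most $LW$ candidates, and each must avoid at most $LW+2$ intervals of length $2/D$. The failure probability is at most $CBZ/D$.

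\emph{(G4).} Fix a sign $\varsigma$ and neurons $u_1,\dots,u_k$ outside $V_L$, distinct in the quadratic network. Call a neuron $v$ in the layer just above the highest $u_j$ \emph{fast} if it has edges $e_1,\dots,e_k$ from $u_1,\dots,u_k$, at the corresponding ports, and
\[
\Xi\big(\alpha^{-1}(\varsigma c_v^0,a_{e_1}^0,\dots,a_{e_k}^0)\big)\le1 .
\]
Each of the $W$ neurons in that layer is fast independently, with probability at least $p^kq^{k-1}/C=N/(CW)$. So, except with probability $2Z^ke^{-N/C}$, a fast neuron exists for every choice of $\varsigma,u_1,\dots,u_k$.

Assume all these events. List the sets of size at least two in $\cR_{k,M}(g)$ as $S^{(1)},S^{(2)},\dots$, in an order in which Definition~\ref{def:reach} generates them. There are at most $B^2M^2\le Q^2$ of them. We show by induction that $S^{(i)}$ is the label of an active neuron with due time at most $iM$. By the induction hypothesis, $S^{(i)}$ is the symmetric difference of the labels of active neurons $u_1,\dots,u_k$ with due times at most $(i-1)M$. They lie outside $V_L$, and if $k=2$ they are distinct because $S^{(i)}\ne\emptyset$. Take a fast neuron $v$ for them and for the sign of $\ip{g}{\prod_jh_{u_j}}$. By (G2) it is a candidate with these core parents. It has $\xi_v\le M$, so $\tau_v\le iM\le H$. Now apply \eqref{eq:race}.
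\end{proof}

\subsection{An approximate flow follows the race}

\begin{lemma}\label{lem:follow}
From a good initialization, an approximate flow on $[0,t_1]$ with $t_1\le T$ satisfies the invariants on all of $[0,t_1]$. If $t_1=T$, then at time $T$ every winner is settled.
\end{lemma}
\begin{proof}
By (G1), at time $0$ the inequalities (I1) are strict and every candidate has $\zeta\le Q<R$. So the invariants hold on an initial interval. Let $t^*\le t_1$ be maximal such that they hold on $[0,t^*)$. Then Assumption~\ref{ass} is satisfied. Let $v_1,\dots,v_j$ be the neurons that woke before $t^*$, and put $\tau=\nu^5t^*\le H$.

By (I0) and Lemma~\ref{lem:rise}(b), the whole rising period of $v_i$, as far as it has taken place, lies within $iD^{-3}$ of $\tau_{v_i}$ in race time. We will use that $3(j+1)D^{-3}<1/D$.

First, the next winner is not late. If $j<J$, then the core parents of $v_{j+1}$ are among the inputs and $v_1,\dots,v_j$, and none of these neurons has its label. So $v_{j+1}$ runs from the moment its last core parent settles. Since $\Xi>0$ and $|\theta_{v_{j+1}}|\ge1/D$, equation \eqref{eq:clock} gives $\run_{v_{j+1}}(t^*)\le\xi_{v_{j+1}}+D/R$. Therefore
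\begin{equation}\label{eq:late}
\tau\le\tau_{v_{j+1}}+jD^{-3}+D/R .
\end{equation}

Next, suppose that a candidate $v$ wakes at $t^*$. Then $0<\Xi(Y_v(t^*))\le1/R$ by Claim~\ref{cl:xi}(b). By \eqref{eq:clock} and \eqref{eq:xilow}, $|\theta_v|\run_v(t^*)\ge H/M'$. Thus $v$ has run for a positive time and $|\theta_v|\ge1/D$. By \eqref{eq:clock} again, $|\run_v(t^*)-\xi_v|\le2D/R$. The race times at which $v$ runs form an interval, which starts when its last core parent settles. So the endpoint $\tau'\le\tau$ of this interval satisfies
\begin{equation}\label{eq:end}
|\tau'-\tau_v|\le jD^{-3}+2D/R\le(j+\tfrac12)D^{-3}.
\end{equation}
By (G3), this implies $\tau_v<H$. The label of $v$ is not that of an input, since $v$ has run. By \eqref{eq:race}, it is therefore held by a winner $v_i$ with $\tau_{v_i}\le\tau_v$.

\emph{Case 1: $i\le j$.} Then $v\ne v_i$, so $\tau_v\ge\tau_{v_i}+1/D$. But $v$ does not run after $v_i$ settles, so $\tau'\le\tau_{v_i}+jD^{-3}$. This contradicts \eqref{eq:end}.

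\emph{Case 2: $i>j$.} Then $j<J$, $\tau'=\tau$ and $\tau_{v_{j+1}}\le\tau_v$. By \eqref{eq:late} and \eqref{eq:end}, $\tau_v<\tau_{v_{j+1}}+1/D$. So (G3) forces $v=v_{j+1}$, and \eqref{eq:end} is the timing bound required in (I0). If $j\ge1$, then (G3) and \eqref{eq:end} also give $\tau>\tau_{v_j}+jD^{-3}$, so $v_j$ has already settled.

Hence (I0) holds at $t^*$. By Lemmas~\ref{lem:rise}, \ref{lem:settled} and~\ref{lem:dormant}, the inequalities (I1)--(I3) are strict at $t^*$, including for a neuron that changes state at $t^*$. After that change, all dormant candidates have $\zeta<R$ and a rising neuron has $\rho>\gamma$. If $t^*<t_1$, continuity would extend the invariants beyond $t^*$. So $t^*=t_1$.

Finally, let $t_1=T$, so that $\tau=H$. By (G3), every winner is due by $H-1/D$. Then \eqref{eq:late} rules out $j<J$, and Lemma~\ref{lem:rise}(b) shows that all winners have settled.
\end{proof}

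\subsection{Proof of Theorem~\ref{thm:formal}}
By Lemma~\ref{lem:good}, the initialization is good with probability at least $1-\delta/2$. Condition on such an initialization. Split the $T/\eta$ steps into $H\nu^{-20}$ blocks of $\nu^{-32}$ steps, and interpolate linearly between the iterates at the ends of the blocks.

If this path is an approximate flow up to the start of a block, then the invariants hold there by Lemma~\ref{lem:follow}. By Lemma~\ref{lem:block}, the path then remains an approximate flow through that block, except with conditional probability $2Ze^{-1/\nu}$. The total failure probability is at most $2ZH\nu^{-20}e^{-1/\nu}\le\delta/2$.

Otherwise, Lemma~\ref{lem:follow} shows that at the last iterate the winners are settled and all other hidden neurons are dormant. Part 2 of the theorem follows from Claim~\ref{cl:forward}(a),(c). By (I2), each winner has $\gamma c_vF_v=\hat g(S_v)\chi_{S_v}+O(\gamma)$. By \eqref{eq:output} and Claim~\ref{cl:res}(a), $c_i=\ip{g}{f_i}+O(\gamma)$ for each input. Hence
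\[
f=\sum_{S\in\cA}\hat g(S)\chi_S+O(\gamma),
\]
and the error is at most $D^{-20}\le\eps$. The two inclusions for $\cA$ are (G4) and the consequence of \eqref{eq:xilow}. \qed

\subsection{Proof of Theorem~\ref{thm:equal}}
Take $k=2$, $L=N^4$, $p=N^{-10}$ and $W=N^{21}$, and define the other quantities by the formulas of Theorem~\ref{thm:formal}. The distribution of the graph was used only in Lemma~\ref{lem:good}. So it suffices to prove that lemma, with the smaller family in (G4). The proofs of (G1) and (G3) are unchanged. The same argument bounds the failure probability of (G2) by $LWN^3p^3=N^{-2}$.

We need a different reason why no winner lies in $V_L$. Fix two non-constant inputs, and consider the hidden neurons whose input parents are exactly these two. They share a label, so only the one with the least $\Xi(Y_v^0)$ can win. This neuron is determined by the edges from the inputs, their weights, and the readouts. The joint distribution of these variables is invariant under permutations of the hidden neurons. So the neuron lies in the top $N$ layers with probability at most $N/L$. By a union bound, except with probability $n^2N/L\le1/N$, no winner with two input parents lies in the top $N$ layers. Every other winner lies one layer above an earlier winner. There are fewer than $N$ winners, so none lies in $V_L$.

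Finally, the proof of (G4) now involves only pairs $(u_1,u_2)$ in which $u_2$ is an input. A neuron in the layer above $u_1$ has both edges with probability $p^2=N/W$. So fast neurons exist for all such pairs, and the induction is the same as before. \qed

\end{document}
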